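# The masses for which a heavy ball escapes to infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a lower bounded function $f:\mathbb R^n\to\mathbb R$ with locally Lipschitz gradient, we consider the set of masses $\epsilon\ge0$ for which the heavy ball system
$$\epsilon\ddot x(t)+\dot x(t)+\nabla f(x(t))=0,\qquad t\ge0,\tag{$P_\epsilon$}$$
has an unbounded solution. We show that, as $f$ ranges over the functions definable in o-minimal structures, the sets so obtained are exactly the $F_\sigma$ subsets of $[0,\infty)$. Thus there is a smooth definable landscape on which the ball can escape precisely when its mass is rational, and none on which it can escape precisely when its mass is irrational. Polynomials in three variables already produce every finite union of points and intervals. In particular, the equivalence between bounded gradient trajectories and bounded heavy ball trajectories, which Josz and Li proved for vanishing mass, fails in both directions at every fixed positive mass.

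## 1 Introduction

We equip $\mathbb R^n$ with the Euclidean inner product and write $C^{1,1}_{\rm loc}$ for the class of functions with locally Lipschitz gradient. If such a function $f$ is lower bounded, then the solutions to $(P_\epsilon)$ are global [2, Theorem 3.1], as are those of the gradient system $(P_0)$. A friction $\gamma>0$ is reduced to $1$ by rescaling time, which replaces $\epsilon$ with $\epsilon/\gamma^2$. Define
$$\mathcal M(f):=\{\epsilon\ge0:\ (P_\epsilon)\text{ has an unbounded solution}\}.$$
"Definable" means definable, with real parameters, in some o-minimal structure on the real field. One such structure is the real exponential field $\mathbb R_{\exp}$ [13].

The set $\mathcal M(f)$ is empty if $f$ is coercive, or convex with a minimizer [1]. For $C^2$ definable $f$, Bégout, Bolte, and Jendoubi [3] show that each solution converges or tends to infinity, so $\mathcal M(f)$ is the set of masses for which convergence can fail. The closest work to ours is that of Josz and Li [7, Theorem 1]. For $C^{1,1}_{\rm loc}$ lower bounded definable $f$, they prove that $0\notin\mathcal M(f)$ if and only if, for each initial condition, the solutions to $(P_\epsilon)$ are bounded uniformly over all small $\epsilon>0$. How small $\epsilon$ must be depends on the initial condition, so this does not decide whether any given positive mass lies in $\mathcal M(f)$.

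We ask which sets $\mathcal M(f)$ can be. One might expect all or nothing, or a single critical mass, or at least finitely many transitions, since definable subsets of the line have finitely many components. The answer is as follows.

**Theorem 1.** *For $S\subset[0,\infty)$, the following are equivalent.*

1. *$S=\mathcal M(f)$ for some $n$ and some $C^{1,1}_{\rm loc}$ lower bounded definable $f:\mathbb R^n\to\mathbb R$.*
2. *$S$ is an $F_\sigma$ set, that is, a countable union of closed sets.*
3. *$S=\mathcal M(f)$ for some $C^\infty$ lower bounded $f:\mathbb R^{43}\to\mathbb R$ definable in $\mathbb R_{\exp}$.*

All $F_\sigma$ subsets of $(0,\infty)$ are in fact obtained from one explicit family $f_\alpha$, by varying a single real constant $\alpha$. This family uses the exponential, and the escaping solutions that we construct are finely tuned. Neither feature is needed for finitely many transitions.

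**Theorem 2.** *Let $S\subset[0,\infty)$ be a finite union of points and intervals. There is a lower bounded polynomial $f:\mathbb R^3\to\mathbb R$ such that $\mathcal M(f)=S$ and, for each $\epsilon\in S$, a nonempty open set of initial conditions yields unbounded solutions to $(P_\epsilon)$. If $[0,\infty)\setminus S$ is an interval, then two variables suffice.*

The case $S=(0,\infty)$ shows that the threshold on the mass in [7] cannot be made independent of the initial condition. The case $S=\{0\}$ shows that uniformity in $\epsilon$ cannot be dropped from that result. We do not know whether $\mathcal M(f)$ has finitely many components for every lower bounded polynomial.

Theorem 1 is a universality statement, in the spirit of Tao's for frictionless potential wells [12]. With friction the energy converges, so we store information in the phases of exponentially small oscillations.

Section 2 presents an explicit polynomial in the plane, and Section 3 gathers three lemmas. Theorems 1 and 2 are proved in Sections 4 and 5. Section 6 derives an undecidability result.

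## 2 Example

Write $v:=xy+1$ and consider
$$f(x,y)=v^4+v^3+\tfrac12y^2(1+2v+3v^2+4v^3)-y^6v(1+6v)+y^{10}v+13y^{12}v+y^{18}.$$
We claim that $\mathcal M(f)=(0,\infty)$: every gradient trajectory is bounded, yet a ball of any positive mass can escape.

Apart from $v^4$ and $y^{18}$, each monomial $y^jv^l$ satisfies $j/18+l/4<1$. Hence $f$ is coercive as a function of $(v,y)$, and in particular lower bounded. Substituting $y=(v-1)/x$ gives
$$f=v^4+v^3+\tfrac12x^{-2}+(-x^{-6}+x^{-10}+13x^{-12})v+\cdots,$$
where the omitted monomials $x^{-2k}v^l$ satisfy $k\ge1$ and $k+2l\ge9$. The critical points of $v^4+v^3$ are $0$ and $-3/4$, and at the latter the coefficient of $y^2$ is $-1/4<0$. These facts are conditions (A)–(C) of Section 5 with $a=-1$, $s=0$, $\sigma=-13$. The claim follows from the criterion (9) proved there.

Informally, the curve $v=-3/4$ is a valley whose floor rises towards infinity. The hyperbola $v=0$ is a ledge above it, which descends towards infinity. Along the ledge $\dot x\approx x^{-3}$, and the offset $u=y+1/x$ obeys
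$$\epsilon\ddot u+\dot u\approx-3x^3u^2+2\epsilon x^{-9}-13x^{-11}.$$
The last term is a slight tilt, which makes a massless ball slide into the valley. The middle term is the centrifugal force, which overcomes the tilt once $\epsilon x^2$ is large.

## 3 Preliminary lemmas

Let $L:=\epsilon\,d^2/dt^2+d/dt$. The letters $c,C$ denote positive constants that may change from line to line. A function of time is *exponentially small* if it is $O(e^{-ct})$. We use two standard facts throughout.

First, along a solution the energy $E:=f(x)+\epsilon\|\dot x\|^2/2$ satisfies $\dot E=-\|\dot x\|^2$. Thus $E$ decreases to a finite limit $E_\infty$, $\dot x$ is square integrable, and $\epsilon\dot x$ is bounded. By continuous dependence, every cluster point of $x$ is a critical point with value $E_\infty$.

Second, if $\epsilon\dot p+p=g$, then $p=g$ when $\epsilon=0$, and otherwise
$$p(t)=e^{-t/\epsilon}p(0)+\epsilon^{-1}\int_0^te^{(s-t)/\epsilon}g(s)\,ds.$$
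So $p$ inherits from $g$ one-sided boundedness, finite or infinite limits, power decay, and exponential smallness. We apply this to $p=\dot q$ and to $p=q$, noting that $(q+\epsilon\dot q)'=Lq$. In particular, $q$ is bounded above if $Lq$ is at most an integrable function. It converges if $Lq$ is integrable, and does so exponentially fast if $Lq$ is exponentially small.

Lemma 1 says that moving outwards costs a definite amount of energy. It is related to the length formula [7, Lemma 3], whose additive error term we must avoid. The proof uses the deformed energy of Haraux and Jendoubi [6], as in [3].

**Lemma 1.** *Let $f$ be $C^{1,1}_{\rm loc}$, lower bounded, and definable, and let $k,R\ge1$. There is $\delta(k,R)>0$ such that, for all $\epsilon\in[1/k,k]$, any solution to $(P_\epsilon)$ with $E(0)\le k$, $\|x(0)\|\le R$, and $\|x(T)\|\ge R+1$ satisfies $E(0)-E(T)\ge\delta(k,R)$.*

*Proof.* Constants depend only on $f,k,R$. We may assume that $\|x\|\le R+1$ on $[0,T]$. Then $\|\dot x\|,\|\ddot x\|\le C$ there, and $T\ge c$.

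Let $V$ be a nonempty finite set containing the critical values of $f$ [4, Corollary 9]. Apply Kurdyka's inequality [10, Theorem 1] on both sides of each value in $V$, and use compactness away from $V$. This gives a nonincreasing $\kappa:(0,\infty)\to(0,\infty)$, integrable near $0$, such that
$$\kappa\big(d(f(x),V)\big)\,\|\nabla f(x)\|\ge1\quad\text{whenever }\|x\|\le R+1\text{ and }f(x)\notin V.$$

Let $N:=\|\dot x\|+\|\nabla f(x)\|$, which is positive because the solution is not constant. Almost everywhere,
$$\frac d{dt}\langle\nabla f(x),\dot x\rangle\le C\|\dot x\|^2-\frac1{2k}\|\nabla f(x)\|^2.$$
For a small fixed $\eta>0$, the function $G:=E+\eta\langle\nabla f(x),\dot x\rangle$ therefore satisfies $\dot G\le-cN^2$ and $|G-f(x)|\le CN^2$.

Put $s:=d(G,V)$, which vanishes at finitely many times. Either $s\le2CN^2$ or $d(f(x),V)\ge s/2$. In both cases $N\tilde\kappa(s)\ge1$, where $\tilde\kappa(s):=\kappa(s/2)+\sqrt{2C/s}$. Hence
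$$1\le\int_0^TN\,dt\le\int_0^TN^2\tilde\kappa(s)\,dt\le C\int_{G(T)}^{G(0)}\tilde\kappa(d(g,V))\,dg.$$
The last integrand is locally integrable and $|G|\le C$, so $G(0)-G(T)\ge c$.

Finally, let $D:=E(0)-E(T)=\int_0^T\|\dot x\|^2$. The bounds on $\dot x$, $\ddot x$, and $T$ give $\|\dot x(t)\|^3\le CD$ on $[0,T]$. Thus $c\le G(0)-G(T)\le D+CD^{1/3}$. ∎

The other two lemmas concern the following objects, all definable in $\mathbb R_{\exp}$. Let $\zeta(s):=e^{-1/s}$ for $s>0$ and $\zeta(s):=0$ otherwise. Let
$$\chi(s):=\frac{\zeta(2-s)}{\zeta(2-s)+\zeta(s-1)},$$
which is smooth, nonincreasing, equal to $1$ for $s\le1$, and equal to $0$ for $s\ge2$. For $x>20$ and $\alpha\in(0,1)$, set $\ell(x):=\log\log\log x>0$ and
$$(\psi_0,\dots,\psi_5):=(0,\ \pi x,\ \pi\alpha x,\ \ell,\ \ell^2,\ \ell^3).$$
For $i\ge1$, the function $\sqrt3\,\psi_i'(x)e^{-x}$ is eventually positive and decreasing. Gluing it to a constant by means of $\chi$ gives a smooth positive nonincreasing function $\rho_i$ on $\mathbb R$, constant near $-\infty$ and equal to $\sqrt3\,\psi_i'e^{-x}$ near $+\infty$. We take $\rho_2=\alpha\rho_1$ and $\rho_0=0$. Note that $|\rho_i'|\le C\rho_i$ and $\rho_i\le Ce^{-x}$.

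Lemma 2 is a Liouville–Green approximation. It shows that an extra stiffness $\rho_i$ shifts the phase of an oscillator by $\psi_i$.

**Lemma 2.** *Let $\epsilon\ge0$. Suppose that $\epsilon\dot x$ is bounded and that $e^xLx-1$ is exponentially small. Then*
$$e^{x}=t+O(\log t),\qquad\dot x=e^{-x}+O(t^{-2}).$$
*Suppose also that $\epsilon>0$ and that $\theta(t)^2-1/\epsilon$ is exponentially small. Let $\omega:=\sqrt3/(2\epsilon)$ and $\Phi_i(t):=\omega t+\psi_i(x(t))$. Then every real solution to $Ly+(\theta^2+\rho_i(x))y=0$ satisfies*
$$y=e^{-t/2\epsilon}\big(\operatorname{Re}(A e^{\mathrm i\Phi_i})+O(1/t)\big)$$
*for some $A\in\mathbb C$, and $y\mapsto A$ is a real linear isomorphism from the solution space onto $\mathbb C$.*

*Proof.* We have $(e^{x+\epsilon\dot x})'=e^{\epsilon\dot x}e^xLx$, which eventually lies between two positive constants. So $ct\le e^x\le Ct$ for large $t$, whence $Lx=O(1/t)$ and $\dot x=O(1/t)$. The same derivative is then $1+O(1/t)$, which gives the first estimate. The second holds because $p:=\dot x-e^{-x}$ satisfies $\epsilon\dot p+p=O(t^{-2})$.

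Let $Y:=e^{t/2\epsilon}y$ and $\omega_i:=\omega+\psi_i'(x)e^{-x}$. Since $\rho_i/\epsilon=2\omega\psi_i'e^{-x}$ for large $x$,
$$\ddot Y+(\omega_i^2+O(t^{-2}))Y=0,\qquad\dot\omega_i=O(t^{-2}),\qquad\dot\Phi_i=\omega_i+O(t^{-2}).$$
Therefore $Z:=e^{-\mathrm i\Phi_i}(Y-\mathrm i\dot Y/\omega_i)$ satisfies $|\dot Z|\le Ct^{-2}|Z|$. Thus $Z=A+O(1/t)$, with $A\ne0$ unless $y\equiv0$. The solution space has dimension two, which concludes the proof. ∎

Lemma 3 stores an $F_\sigma$ set in the number $\alpha$, by a lacunary series of Liouville's type. Write $\hat s:=(3+\tanh s)/4$, an increasing bijection from $\mathbb R$ onto $(1/2,1)$. For $x>20$, $\mu,\nu\in\mathbb R$, and $\xi\in\mathbb R^5$, define
$$\Pi(\mu,\nu,\xi):=\zeta(\hat\mu-\xi_3)\,\zeta(\xi_4-\hat\mu)\,\zeta(\xi_5-\hat\nu)+\sum_{i=3}^5\big(\zeta(\tfrac12-\xi_i)+\zeta(\xi_i-1)\big),$$
$$\Theta(x,\mu,\nu,\xi):=\ell(x)\,\chi\big(x^{3/2}(\xi_1^2+\xi_2^2)\big)\,\Pi(\mu,\nu,\xi).$$
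The signals $\xi_1,\xi_2$ select rare moments, at which $\xi_3,\xi_4,\xi_5$ describe an interval that $\mu$ must avoid. A *sinusoid* is a function $s\mapsto A\cos(s+\phi)$ with $A,\phi\in\mathbb R$.

**Lemma 3.** *For every $F_\sigma$ set $S\subset\mathbb R$ there is $\alpha\in(0,1)$ with the following properties.*

*(a) For every $\mu\in S$ there is $\nu$ such that $\Theta(x,\mu,\nu,\xi)\to0$ as $x\to\infty$, provided that*
$$\xi=(\sin\psi_1,\cos\psi_2,\dots,\cos\psi_5)(x)+O(1/x).$$

*(b) Let $x_n\to\infty$ with $x_{n+1}-x_n=O(1/x_n)$, let $(\mu_n,\nu_n)\to(\mu,\nu)$, and let $\xi_i^n=g_i(\psi_i(x_n))+O(1/x_n)$ for some sinusoids $g_1,\dots,g_5$. If $\Theta(x_n,\mu_n,\nu_n,\xi^n)$ is bounded, then $\mu\in S$.*

*Proof.* Write $S$ as an increasing union of compact sets $S_k$, $k\ge1$. Let $\mathcal A\subset\mathbb R^3$ consist of the three points $0$ and $\pm\frac\pi3(1,1,1)$, together with all points
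$$(\arccos\hat a,\ \arccos\hat b,\ \arccos\hat k),\qquad a<b\text{ rational},\quad(a,b)\cap S_k=\emptyset.\tag1$$
Let $(\tau^j)_{j\ge1}$ list each element of $\mathcal A$ infinitely often.

For any $\tau\in\mathbb R^3$ there are arbitrarily large $l$ with $(l,l^2,l^3)\equiv\tau+O(1/l)$ modulo $2\pi$, where the constant is absolute. Indeed, match the first coordinate, move $l$ by $O(1/l)$ to match the second, and then by $O(1/l^2)$ to match the third. If $q$ is a power of $3$ within a factor $3$ of $\ell^{-1}(l)$, then $\ell=l+O(e^{-l})$ on $[\sqrt q,q^2]$. We can thus choose powers of three $q_j$, with $q_1\ge3^6$ and $q_{j+1}\ge q_j^4$, such that
$$(\psi_3,\psi_4,\psi_5)(x)\equiv\tau^j+O(1/\ell(x))\pmod{2\pi}\quad\text{for }x\in J_j:=[\sqrt{q_j},q_j^2].\tag2$$
Set $\alpha:=\sum_j1/q_j$. Then $|\alpha-p_j/q_j|\le2/q_{j+1}$ for an integer $p_j\equiv1\pmod 3$.

(a) Choose an integer $\nu$ with $\mu\in S_\nu$. First let $q_j^2\le x\le\sqrt{q_{j+1}}$, and suppose that the factor $\chi$ in $\Theta$ is nonzero. Then $\sin\pi x$ and $\cos\pi\alpha x$ are $O(x^{-3/4})$. If $n$ is the integer nearest to $x$, it follows that $np_j/q_j$ is within $O(x^{-3/4})$ of $\mathbb Z+1/2$. As $q_j$ is odd, this distance is at least $1/(2q_j)\ge x^{-1/2}/2$, which is absurd for large $x$. So $\Theta$ eventually vanishes outside the intervals $J_j$.

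Next, if $(\xi_3,\xi_4,\xi_5)=\cos\tau$ with $\tau\in\mathcal A$, then every summand of $\Pi$ has a factor $\zeta$ with nonpositive argument. For the three special points this is because $\xi_3=\xi_4$. For a point (1), either $k\le\nu$, or $\mu\in S_k$ and so $\mu\notin(a,b)$. By (2), for $x\in J_j$ we get $\Theta\le7\ell(x)\,\zeta(C/\ell(x))\to0$.

(b) The function $g_1(\pi x)$ vanishes on a translate of $\mathbb Z$. Since $p_j$ and $q_j$ are coprime, $q_j$ consecutive multiples of $\alpha$ are $O(1/q_j)$-dense modulo $1$. Hence there is $x\in[q_j,2q_j]$ with $g_1(\pi x)=0$ and $g_2(\pi\alpha x)=O(1/q_j)$.

For large $j$, some $x_n\in J_j$ lies within $O(1/q_j)$ of this point. There $\xi_1^n,\xi_2^n=O(1/x_n)$, so the factor $\chi$ equals $1$ and $\Pi(\mu_n,\nu_n,\xi^n)\le C/\ell(x_n)$. Let $j\to\infty$ along the indices with $\tau^j=\tau$. By (2),
$$\Pi(\mu,\nu,\xi)=0\quad\text{if }\xi_i=g_i(\tau_i)\text{ for }i=3,4,5\text{ and }(\tau_3,\tau_4,\tau_5)\in\mathcal A.\tag3$$
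In particular $g_i(0)$ and $g_i(\pm\pi/3)$ lie in $[1/2,1]$ for $i=3,4,5$. Every sinusoid satisfies $g(\pi/3)+g(-\pi/3)=g(0)$. This forces $g_i(0)=1$ and $g_i(\pm\pi/3)=1/2$, that is, $g_i=\cos$.

If $\mu\notin S$, take $k>\nu$ and rationals $a<\mu<b$ with $(a,b)\cap S_k=\emptyset$. The corresponding point (1) makes the first summand of $\Pi$ positive, contradicting (3). ∎

## 4 Proof of Theorem 1

The implication $3\Rightarrow1$ follows from the o-minimality of $\mathbb R_{\exp}$.

**($1\Rightarrow2$)** Let $c_1<\dots<c_p$ be the critical values of $f$, and put $c_0:=\inf f-1$ and $c_{p+1}:=\infty$. For integers $0\le j\le p$ and $k\ge1$, let $\mathcal U_{j,k}$ be the set of data $(\epsilon,x(0),\dot x(0))$ such that $\epsilon\in[1/k,k]$, $E(0)\le k$, $E_\infty<c_{j+1}$, and
$$\|x(t)\|<R\ \Longrightarrow\ E(t)\ge c_j+\delta(k,R)\qquad\text{for all }t\ge0,\ R\ge1.$$
By continuous dependence, the condition on $E_\infty=\inf_tE(t)$ is open and the others are closed. So $\mathcal U_{j,k}$ is $\sigma$-compact.

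A bounded solution with data in $\mathcal U_{j,k}$ would have $c_j<E_\infty<c_{j+1}$, which is impossible since $E_\infty$ would be a critical value. Conversely, given an unbounded solution with $\epsilon>0$, take $k$ large and $j$ such that $c_j\le E_\infty<c_{j+1}$. Lemma 1, applied from time $t$, shows that its data lie in $\mathcal U_{j,k}$. Hence $\mathcal M(f)\setminus\{0\}$ is the projection of the $\sigma$-compact set $\bigcup_{j,k}\mathcal U_{j,k}$, and $\mathcal M(f)$ is $F_\sigma$.

**($2\Rightarrow3$)** Suppose first that $0\notin S$, and let $\alpha$ be given by Lemma 3.

*Step 1: the function $f_\alpha$.* The variables are $x,u\in\mathbb R$ and
$$z=(\theta,\mu,\nu,y_0,\dots,y_5,M_0,\dots,M_5)\in\mathbb R^3\times(\mathbb R^2)^6\times(\mathbb R^{2\times2})^6=\mathbb R^{39}.$$
Here $x$ will act as a clock, the $y_i$ as oscillators of stiffness about $\theta^2$, and $\mu$ as a guess for the mass. On the open set $U:=\{x>20,\ y_0\ne0\}$, define
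$$\xi_i:=\frac{\langle y_0,M_iy_i\rangle}{\|y_0\|^2+\|M_0y_0\|^2},\qquad i=1,\dots,5,$$
$$\Omega(x,z):=\frac{100+\|z\|^2}x+x(\mu\theta^2-1)^2+x\big(\theta^2+e^{-x}\log\|y_0\|^2\big)^2+\Theta(x,\mu,\nu,\xi).$$
On $\{\Omega\le2\}$ we have $x\ge50$, $\|z\|^2\le2x$, and $\big|\log\|y_0\|^2\big|\le(2x+1)e^x$. This set is therefore closed in $\mathbb R^{40}$, and $K:=\chi(\Omega)$, extended by zero outside $U$, is smooth. The gradient of $\Omega$ is bounded by a polynomial in $x$, $\|z\|$, and $1/\|y_0\|$. So $\|\nabla K\|\le\exp(Cxe^x)$ on the support of $K$.

Set
$$\beta(x):=\beta_0\exp(-e^{3x}),\qquad\Gamma(x,u,z):=\beta(x)\tanh\big(u/\beta(x)\big)K(x,z).$$
Then $|\Gamma|\le\min\{|u|,\beta\}$ and $|\partial_x\Gamma|+\|\nabla_z\Gamma\|\le|\beta'|K+2\beta\|\nabla K\|$. Fix a rational $\beta_0\in(0,1)$ so small that, everywhere,
$$|\partial_x\Gamma|+\|\nabla_z\Gamma\|\le\tfrac12e^{-x}\exp(-e^{2x}).\tag4$$
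Let $\Lambda(s):=-2+(s+2)\chi(-s)$. It is nondecreasing, equal to $s$ for $s\ge-1$, and equal to $-2$ for $s\le-2$. Define
$$f_\alpha:=h+\Lambda(e^{-x}+u-\Gamma),\qquad h:=\frac12\sum_{i=0}^5\big(\theta^2+\rho_i(x)\big)\|y_i\|^2.$$
This function on $\mathbb R^{41}$ is smooth, definable in $\mathbb R_{\exp}$, and at least $-2$. In the direction $u$ it is a slope with a thin ledge at $u=0$, which is level exactly where $K=1$. The system $(P_\epsilon)$ reads
$$Lu=-\Lambda'\cdot\big(1-K\operatorname{sech}^2(u/\beta)\big)\le0,\tag5$$
$$Lx=\Lambda'\cdot(e^{-x}+\partial_x\Gamma)-\tfrac12\textstyle\sum_i\rho_i'(x)\|y_i\|^2\ge0,\tag6$$
$$Lz=-\nabla_zh+r,\qquad r:=\Lambda'\,\nabla_z\Gamma,\tag7$$
where $\Lambda'$ is evaluated at $e^{-x}+u-\Gamma$.

*Step 2: along an unbounded solution, $\Omega\le2$ outside a set of times of finite measure.* Consider any solution, with $\epsilon\ge0$. By (6), $x$ is bounded below. By (5), $u+\epsilon\dot u$ is nonincreasing. If it tended to $-\infty$, so would $u$, and then $\Lambda'$ and $Lu$ would eventually vanish, a contradiction. So $Lu$ is integrable and $u$ has a finite limit $u_\infty$. There are two cases.

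- If $u_\infty\ne0$, then eventually $1-K\operatorname{sech}^2(u/\beta)\ge\tanh^2u\ge c$. Hence $\Lambda'$ is integrable, and so is $r$.
- If $u_\infty=0$, then eventually $\Lambda'=1$ and $Lx\ge e^{-x}/2$. Hence $(e^{x+\epsilon\dot x})'\ge c$ and $e^x\ge ct$. By (4), $r=O(e^{-ct^2})$.

In both cases, $N:=\sqrt{1+\|z\|^2}$ satisfies
$$LN\le\epsilon\|\dot z\|^2+\|r\|-2h/N,$$
because $\langle z,\nabla_zh\rangle\ge2h$. Thus $z$ is bounded. Since $N+\epsilon\dot N$ is bounded below, $h$ is integrable.

If $u_\infty\ne0$, then $Lx=O(\Lambda'+h)$ is integrable, and the whole solution is bounded. An unbounded solution therefore has $u_\infty=0$, and eventually $0\le1-K\le-Lu$. So $1-K$ is integrable. Call a time *good* if $K>0$, in which case $(x,z)\in U$ and $\Omega\le2$. The other times form a set of finite measure.

*Step 3: $\mathcal M(f_\alpha)\subset S$.* We continue with an unbounded solution. By (7), $\mu$, $\nu$, and the $M_i$ converge exponentially fast. Also $L(\theta^2/2)=\epsilon\dot\theta^2+O(h+\|r\|)$ is integrable, so $\theta^2$ tends to some $\lambda$. Along good times, the second term of $\Omega$ shows that $\lambda>0$ and $\mu\to1/\lambda$.

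Each $y_i$ solves $Ly_i+(\theta^2+\rho_i(x))y_i=O(e^{-ct^2})$, a linear equation with bounded coefficients. Variation of constants from $t=\infty$ gives $y_i=\tilde y_i+O(e^{-ct^2})$, where $\tilde y_i$ solves the homogeneous equation.

Recall Perron's theorem [5, Chapter IV, Theorem 5]: if $\dot X=B(t)X$ and $B(t)\to B_\infty$, then for each nonzero solution, $t^{-1}\log\|X\|$ tends to the real part of an eigenvalue of $B_\infty$. Here the eigenvalues are the roots of $\epsilon s^2+s+\lambda$, which have negative real parts. So the $y_i$ are exponentially small. By (6) and (7), so are $e^xLx-1$ and $\theta^2-\lambda$. Lemma 2 gives $e^x\sim t$, and the third term of $\Omega$ then yields
$$t^{-1}\log\|\tilde y_0(t)\|\to-\lambda/2\quad\text{along good times}.\tag8$$

The Perron exponent of $\tilde y_0$ is therefore $-\lambda/2$. This is clear if $\epsilon=0$. If $\epsilon>0$, fix a small $\eta>0$. For large $t$ there are good times $t'\in[t,t+\eta]$ and $t''\in[t+2\eta,t+3\eta]$. By Taylor's formula, $\|(\tilde y_0,\dot{\tilde y}_0)(t)\|$ is comparable to $\|\tilde y_0(t')\|+\|\tilde y_0(t'')\|$, and (8) applies.

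The number $-\lambda/2$ is not itself a root, because $\epsilon\lambda^2/4+\lambda/2>0$. Hence $\epsilon>0$ and the roots are not real. Their real part is $-1/(2\epsilon)$, so $\lambda=1/\epsilon$ and $\mu\to\epsilon$.

Lemma 2 now gives
$$y_i=e^{-t/2\epsilon}\big(\operatorname{Re}(A_ie^{\mathrm i\Phi_i})+O(1/t)\big),\qquad A_i\in\mathbb C^2,\quad A_0\ne0.$$
Let $t_n:=t_0+2\pi n/\omega$. By Fubini's theorem, for almost every $t_0$ all but finitely many $t_n$ are good. Choose such a $t_0$ with $\operatorname{Re}(A_0e^{\mathrm i\omega t_0})\ne0$, and put $x_n:=x(t_n)$. Then $x_{n+1}-x_n=O(1/t_n)$. Since $\Phi_i(t_n)\equiv\omega t_0+\psi_i(x_n)$ modulo $2\pi$, there are sinusoids $g_i$ with
$$\xi_i(t_n)=g_i(\psi_i(x_n))+O(1/t_n).$$
As $1/t_n=O(1/x_n)$ and $\Theta\le2$ at good times, Lemma 3(b) yields $\epsilon\in S$.

*Step 4: $S\subset\mathcal M(f_\alpha)$.* Let $\epsilon\in S$. Consider the heavy ball system for $h+e^{-x}$ in the variables $(x,\theta,y_0,\dots,y_5)$, with
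$$x(0)=X,\quad\dot x(0)=\dot\theta(0)=0,\quad|\theta(0)-\epsilon^{-1/2}|\le\kappa,\quad y_i(0)=(\eta,0),\quad\dot y_i(0)=(0,\eta).$$
Since $Lx\ge0$, we have $x\ge X$ and $\rho_i(x)\le\rho_i(X)$. The equation $Ly+y/\epsilon=0$ is exponentially stable. Fix $X$ large and $\kappa>0$ small. As long as $|\theta-\epsilon^{-1/2}|\le2\kappa$, Grönwall's inequality gives $\|y_i\|\le C\eta e^{-ct}$, and $L\theta=-\theta\sum_i\|y_i\|^2$ then gives $|\dot\theta|\le C\eta^2e^{-ct}$. The constants do not depend on $\eta$ or $\theta(0)$.

For small $\eta>0$ these bounds therefore hold at all times, and $|\theta-\theta(0)|\le\kappa/2$. The limit of $\theta$ is uniform in $\theta(0)$, hence continuous in it. By the intermediate value theorem, we can choose $\theta(0)$ so that $\theta\to\epsilon^{-1/2}$. All the hypotheses of Lemma 2 are then met.

The two components of $y_i$ are independent solutions of the same scalar equation. By Lemma 2 there are invertible matrices $N_i$ with
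$$N_iy_i=e^{-t/2\epsilon}\big((\cos(\Phi_i+\phi_i),\ \sin(\Phi_i+\phi_i))+O(1/t)\big),$$
where $\phi_1=-\pi/2$ and the other $\phi_i$ are zero. Multiply all the $N_i$ by one large constant, so that $N_0^\top N_0-I$ is positive definite. Take the constant values
$$M_0:=(N_0^\top N_0-I)^{1/2},\qquad M_i:=N_0^\top N_i\ \ (i\ge1),\qquad\mu:=\epsilon,$$
and take $\nu$ from Lemma 3(a). Then
$$\xi_i=\frac{\langle N_0y_0,N_iy_i\rangle}{\|N_0y_0\|^2}=\cos(\psi_i(x)+\phi_i)+O(1/t),\qquad e^{-x}\log\|y_0\|^2=-\frac1\epsilon+O\Big(\frac{\log t}t\Big).$$
All four terms of $\Omega$ thus tend to zero, so $K=1$ from some time on. From that time, this curve together with $u\equiv0$ solves (5)–(7), because $\partial_x\Gamma$ and $\nabla_z\Gamma$ vanish at $u=0$. It is unbounded since $x\to\infty$.

*Step 5: conclusion.* We have shown that $\mathcal M(f_\alpha)=S$ when $0\notin S$. For a sum of functions of separate variables, $\mathcal M$ is the union of the two sets. For general $S$, take $f_\alpha$ associated with $S\setminus\{0\}$ and add a function of two new variables. If $0\notin S$, add the zero function. Otherwise add a polynomial with $\mathcal M=\{0\}$, given by Theorem 2. ∎

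## 5 Proof of Theorem 2

Let $m\in\{1,2\}$, $z=(x,y)\in\mathbb R\times\mathbb R^m$, and $w:=xy$. We consider polynomials
$$f=\sum_{i=1}^mW(w_i)+\sum_{k=1}^9\|y\|^{2k}H_k(w).$$
For $x\ne0$ the second sum equals $\sum_kx^{-2k}G_k(w)$, where $G_k(w):=\|w\|^{2k}H_k(w)$. We impose three conditions.

**(A)** $f$ is coercive when $w$ and $y$ are regarded as independent variables.

**(B)** $W'(s)=(s-b)P(s)\prod_{j\in A}(s-j)^2$, where $P>0$, $A$ is a finite set of nonzero reals, and $b\notin A\cup\{0\}$. Moreover $W'(s)\ge(s-j)^2$ near each $j\in A$.

**(C)** There is $\mathcal T\subset A^m$ such that $G_1<0$ on $\mathcal C\setminus\mathcal T$, where $\mathcal C:=(A\cup\{b\})^m$. For each $a\in\mathcal T$ there are $s_i\ge0$ and $\sigma_i\in\{-13,13\}$ such that
$$\sum_kx^{-2k}G_k(a+v)=\frac1{2x^2}+\sum_i\Big(\frac{a_i}{x^6}-\frac{a_i(\|a\|^2+2s_i)}{x^{10}}-\frac{\sigma_i}{x^{12}}\Big)v_i+\cdots,$$
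where the omitted monomials $x^{-2k}v^l$ satisfy $k\ge1$ and $k+2|l|\ge9$.

For $a\in\mathcal T$, let $F_i(x):=2a_i(s_i-\epsilon)x^{-9}+\sigma_ix^{-11}$. We will prove that
$$\epsilon\in\mathcal M(f)\iff\text{for some }a\in\mathcal T,\text{ every }F_i\text{ is positive for large }x,\tag9$$
with an open set of unbounded solutions in that case.

*Step 1: the criterion implies the theorem.* If $a_i>0$, eventual positivity of $F_i$ means $\epsilon\le s_i$ when $\sigma_i=13$, and $\epsilon<s_i$ when $\sigma_i=-13$. If $a_i<0$, it means $\epsilon\ge s_i$ and $\epsilon>s_i$ respectively.

If $S$ is empty, take $f=0$. Otherwise write $S$ as a union of $N$ intervals, possibly reduced to points, and take $m=2$, $A=\{\pm1,\dots,\pm N\}$, $b=-N-1$. The $j$th interval is obtained from $a=(-j,j)$ if it is bounded, and from $a=(-j,-j)$ if not. When the complement of $S$ is an interval, take instead $m=1$, $A=\{\pm1\}$, $b=-2$. Use $a=1$ for the initial segment of $S$ and $a=-1$ for the final one, when they are present.

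Since $0\notin\mathcal C$, Hermite interpolation at the points of $\mathcal C$ provides $H_1,\dots,H_8$ satisfying (C), with $H_9:=1$. Let $P(s):=2(1+s^2)^D$ for an integer $D$, so that (B) holds. For $k\le8$, Young's inequality gives $\|y\|^{2k}|H_k|\le\|y\|^{18}/16+C|H_k|^{9/(9-k)}$. So (A) holds for large $D$.

*Step 2: an unbounded solution has $|x|\to\infty$.* By (A), $w$ and $y$ are bounded along any solution. For bounded $w$ and large $|x|$,
$$\partial_{y_i}f=xW'(w_i)+O(1/|x|),\qquad R:=\langle y,\nabla_yf\rangle-x\,\partial_xf=\sum_k2k\,x^{-2k}G_k(w).\tag{10}$$
If $\nabla_yf=0$ at such a point, then $w$ is close to $\mathcal C$, where $G_1\ne0$, and so $R\ne0$. Thus there is no critical point with bounded $w$ and large $|x|$. If $|x|$ were unbounded without tending to infinity, the solution would have cluster points with arbitrarily large $|x|$, a contradiction. As $f(-z)=f(z)$, we may assume that $x\to+\infty$.

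*Step 3: $w$ converges to a point of $\mathcal C$.* Since $\dot x$ is square integrable, $x(t+s)/x(t)\to1$ uniformly for bounded $s$. Let $d:=d(w,\mathcal C)$, $e:=E-E_\infty$, and
$$I(t):=\int_{t-3}^t\|\dot z\|^2=e(t-3)-e(t).$$
Put $q_i:=(w_i-b)/x=y_i-b/x$, so that $q=O(1/x)$ and $\dot q=O(\|\dot z\|)$. By (B) and (10), $-\langle q,Ly\rangle\ge cd^2-Cx^{-2}$. Multiply by a translate of a fixed nonnegative bump function, supported in $[t-3,t]$ and equal to $1$ on $[t-2,t-1]$. Integrating the term $\epsilon\ddot y$ by parts gives
$$\int_{t-2}^{t-1}(d^2+\|\dot z\|^2)\le C\big(I(t)+x(t)^{-2}\big).$$
At some time in $[t-2,t-1]$, the energy is therefore within $C(I+x^{-2})$ of one of the finitely many values $\sum_iW(a_i)$, $a\in\mathcal C$. For large $t$ this value must be $E_\infty$. As $e$ is nonincreasing, we obtain $e(t)\le C(I(t)+x(t)^{-2})$, whence
$$e(t)\le\tfrac C{C+1}\,e(t-3)+x(t)^{-2}.$$
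It follows that $e=O(x^{-2})$. Since $|(d^2)'|\le Cx\,d\,\|\dot z\|$ almost everywhere, we conclude that
$$\int_t^{t+1}(d^2+\|\dot z\|^2)=O(x^{-2}),\qquad d^2=O(1/x).\tag{11}$$
So $w$ converges to some $a\in\mathcal C$.

*Step 4: $a\in\mathcal T$ and $x\sim(4t)^{1/4}$.* We use $Q:=(x^2-\|y\|^2)/2$. This quantity is conserved by the gradient flow in the example of [7, Section 2]; see [9] for such laws in the presence of momentum. Here $LQ=R+\epsilon(\dot x^2-\|\dot y\|^2)$. Hence
$$\tilde Q:=Q+\epsilon\dot Q+\epsilon\int_t^\infty(\dot x^2-\|\dot y\|^2)$$
satisfies $\tilde Q'=R$ and $\tilde Q\sim x^2/2$. By (10), $(\tilde Q^2)'\to2G_1(a)$. This limit cannot be negative, so $a\in\mathcal T$ and the limit is $1$. Thus $x^4\sim4t$.

*Step 5: equations near $a\in\mathcal T$.* Put $v:=w-a$, $u:=v/x=y-a/x$, and $\Delta:=\dot x-x^{-3}$. For small $v$ and large $x$, condition (C) gives
$$\partial_{y_i}f=xW'(w_i)+a_ix^{-5}-a_i(\|a\|^2+2s_i)x^{-9}-\sigma_ix^{-11}+O(x^{-1}\|v\|^3+x^{-13}),$$
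$$R=x^{-2}+O(x^{-6}\|v\|+x^{-2}\|v\|^4+x^{-18}).$$
Since $Lx=(R-\langle y,\nabla_yf\rangle)/x$, any solution in this region satisfies
$$Lx=x^{-3}-\|a\|^2x^{-7}+O(x^{-1}\|v\|^2+x^{-11}).$$
Using also $Lu_i=Ly_i+a_ix^{-2}Lx-2\epsilon a_ix^{-3}\dot x^2$, we obtain
$$\epsilon\dot\Delta+(1-3\epsilon x^{-4})\Delta=O(x^{-7}+x^{-1}\|v\|^2),\tag{12}$$
$$Lu_i=-xW'(w_i)+F_i(x)+r_i,\tag{13}$$
where
$$r_i=O\big(\epsilon x^{-3}|\dot x^2-x^{-6}|+x^{-1}\|v\|^3+x^{-3}\|v\|^2+x^{-13}\big).$$
By (B), $x^3u_i^2\le xW'(w_i)\le Cx^3u_i^2$.

*Step 6: necessity in (9).* We return to the unbounded solution and argue with a test function, in the manner of Kneser's oscillation criterion and of [11]. If $\epsilon>0$, then (12) gives, for a large $t_0$,
$$|\Delta(t)|\le Ce^{-t/2\epsilon}+C\int_{t_0}^te^{(s-t)/2\epsilon}\big(x^{-7}+x^{-1}\|v\|^2\big)\,ds,\tag{14}$$
so $\Delta=O(x^{-3})$ by (11). For every $\epsilon\ge0$, summing (13) therefore yields
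$$L\textstyle\sum_iu_i\le-\frac12x^3\|u\|^2+Cx^{-9}.\tag{15}$$

Let $\vartheta(t):=t^{7/4}\chi(t/T)^4$ and $L^*\vartheta:=\epsilon\ddot\vartheta-\dot\vartheta$. Integrals without limits are over $[t_0,2T]$. Since $x\sim(4t)^{1/4}$, as $T\to\infty$ we have
$$\int\vartheta x^{-11}\sim\frac{4^{-3/4}}{16}\log T,\qquad J:=\int\frac{(L^*\vartheta)^2}{4\vartheta x^3}\sim\frac{49\cdot4^{-3/4}}{64}\log T.\tag{16}$$
The interval $[T,2T]$ contributes $O(1)$ to both, because $|L^*\vartheta|\le CT^{3/4}\chi(t/T)^2$ there. For any $\kappa>0$, integration by parts and Young's inequality give
$$-\int\vartheta Lu_i\le\kappa\int\vartheta x^3u_i^2+J/\kappa+O(1).\tag{17}$$

With $\kappa=1/4$, (15) and (17) imply $\int\vartheta x\|v\|^2=O(T^{1/2})$. Hence $\int_T^{2T}\|v\|^2=O(T^{-3/2})$, and (14) gives $\epsilon\int_T^{2T}|\Delta|=O(T^{-3/4})$. Together with $\|v\|=O(x^{-1/2})$ from (11), this shows that $\int_T^{2T}|r_i|=O(T^{-15/8})$. So $t^{7/4}r_i$ is integrable.

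Suppose that some $F_i$ is not eventually positive. Then $F_i\le-13x^{-11}$ for large $x$. By (13) and (17) with $\kappa=1$,
$$13\int\vartheta x^{-11}\le J+O(1).$$
By (16) this means $13/16\le49/64$, which is false.

*Step 7: sufficiency in (9).* Suppose that all $F_i$ are eventually positive for some $a\in\mathcal T$. Then $13x^{-11}\le F_i\le C_0x^{-9}$ for large $x$ and some $C_0$. Choose $C_1>\sqrt{C_0}$ and put $p_i:=u_i+\epsilon\dot u_i$. The inequalities
$$x>X,\qquad0<p_i<C_1x^{-6},\qquad\epsilon|\dot u_i|<x^{-8},\qquad\epsilon|\Delta|<x^{-6}\qquad(1\le i\le m)$$
define a nonempty open subset of the phase space. The last two are void when $\epsilon=0$.

Let $X$ be large. On the closure of this set, $v=O(x^{-5})$ and $\Delta=O(x^{-6})$; for $\epsilon=0$ the latter follows from (12). Thus $x^{-3}/2\le\dot x\le2x^{-3}$, $r_i=O(x^{-12})$, and $\dot p_i=Lu_i=O(x^{-9})$. No solution leaves through $x=X$, and the other faces are also crossed inwards:

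- If $p_i=0$, then $|u_i|\le x^{-8}$, so $\dot p_i\ge13x^{-11}-O(x^{-12})>0$.
- If $p_i=C_1x^{-6}$, then $(p_i-C_1x^{-6})'\le(C_0-C_1^2+o(1))x^{-9}<0$.
- If $\epsilon|\dot u_i|=x^{-8}$, then $(\epsilon|\dot u_i|-x^{-8})'=-x^{-8}/\epsilon+O(x^{-9})<0$.
- If $\epsilon|\Delta|=x^{-6}$, then $(\epsilon|\Delta|-x^{-6})'=-x^{-6}/\epsilon+O(x^{-7})<0$.

The set is therefore forward invariant. Every solution starting in it is unbounded, since $\dot x\ge x^{-3}/2$. ∎

## 6 An application of Theorem 1

The halting problem has been embedded in frictionless potential dynamics [12] and in the Lyapunov stability of polynomial vector fields [8]. It also embeds in the choice of a mass for one fixed definable landscape.

**Corollary 1.** *There is a computable real $\alpha$ such that all gradient trajectories of $f_\alpha$ are bounded, while no algorithm decides, given a positive integer $\epsilon$, whether all solutions to $(P_\epsilon)$ for $f_\alpha$ are bounded.*

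*Proof.* Let $S$ be the set of positive integers $n$ such that the $n$th Turing machine does not halt, and let $S_k:=S\cap[1,k]$. The condition $(a,b)\cap S_k=\emptyset$ in (1) says that finitely many specified machines halt. So an algorithm can enumerate $\mathcal A$, and the sequence $(\tau^j)$ can be taken computable. The construction of $q_j$ from $\tau^j$ in Lemma 3 needs only finite precision. Hence $\alpha=\sum_j1/q_j$ is computable. By Section 4, $\mathcal M(f_\alpha)=S$, which is undecidable and does not contain $0$. ∎
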